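# The Exact Slope Threshold for Convergence of Undirected Multiagent Networks with Sender-Dependent Transmission Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider scalar agents on a connected undirected graph, each of which transmits a distorted version $f_i(x_i)$ of its state to all its neighbors. Agent $i$ has weighted degree $\alpha_i$, and the slopes of $f_i$ lie in $[-m_i,M_i]$, where $m_i,M_i\ge0$. Thus a constraint may both amplify and invert. We determine exactly which collections of such data force every bounded solution, on every such network, to approach the set of equilibria. The criterion consists of two explicit inequalities for each pair of agents. For equal degrees and a common interval $[-m,M]$ with $M>1$ and $m>0$, it reads $M\le 2+1/m$ if $m\le\sqrt2-1$, and $M\le1+(3+2\sqrt2)(1-m)$ otherwise. If the inequalities are strict and the constraints are piecewise analytic, each bounded solution converges to a single equilibrium. If the criterion fails, some networks with the same data oscillate. Suitable ones even approximate any smooth flow without rest points on a closed manifold, on an invariant manifold that need not be attracting. The convergence proof uses a Lyapunov functional that compares the present state with its whole past.

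## I. Introduction

Agents in a network often receive a distorted version of their neighbors' states. In interval consensus the distortion is a saturation [2]. Wang and Su [1] allowed general, possibly non-monotone distortions, called them transmission constraints, and asked which of them leave a multiagent system (MAS) stable. Their answers, for strongly connected digraphs, are sector conditions and the requirement that slopes lie in $(-1,1]$. These conditions prevent the network from amplifying deviations.

Undirected graphs have a second source of stability. If every agent transmits an increasing function of its state, the energy of Cohen and Grossberg [3] and Hopfield [4] decreases, however steep the functions are. There may then be many equilibria, as in the models of collective decisions and clustering in [5], [6], but there is no oscillation. This argument fails once a constraint has a decreasing part.

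For constraints that are steep in one place and decreasing in another, the published tests I know are only sufficient. Strict contraction [7], [8] forces a unique equilibrium. The 2-contraction test in [9, Theorem 2] permits several equilibria, but for unit degrees it needs a Lipschitz constant below $\sqrt2$. Popov-type criteria [10] and Zames–Falb multipliers [11] exploit slope bounds through frequency-domain inequalities. Remark 3 shows that the standard inequalities behind them cannot reach the threshold found here.

This paper answers the question of [1] for undirected graphs, scalar states, and sender-dependent constraints described by slope bounds. The contributions are as follows.

1. An explicit condition on degrees and slopes makes every bounded solution approach the equilibria (Theorem 1). It is independent of the size and topology of the graph. Nonexpansive constraints and Lipschitz monotone constraints are its extreme cases. Under strict inequalities and piecewise analyticity, the limit is a single point (Theorem 2).
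2. The condition is necessary and sufficient for the class of all networks with the given degrees and slope bounds, boundary cases included (Theorem 3). Some nonlinear network in the class has a bounded solution that fails to approach the equilibria exactly when some linear network in the class oscillates.
3. An arbitrarily small violation of the condition permits chaos. More generally, it permits an approximate copy of any smooth flow without rest points on a closed manifold, on a possibly non-attracting invariant manifold (Theorem 4).

Section II gives the model and Section III the results. Section IV contains examples, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Graph Theory

There are $n\ge2$ agents, indexed by $\mathbf N=\{1,\dots,n\}$, with real weights $a_{ij}$ and $a_{ii}=0$. The degree of agent $i$ is $\alpha_i=\sum_j|a_{ij}|$. The network is *unsigned* if all $a_{ij}\ge0$, and *undirected* if $a_{ij}=a_{ji}$. Negative weights describe antagonistic links, as in [12].

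**Assumption 1.** The graph is connected, and there are $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$.

This covers connected undirected graphs. It also covers the degree-normalized protocol of [6] on any such graph, for which every $\alpha_i$ equals $1$.

### B. Problem Statement

The states $x_i\in\mathbb R$ evolve by

$$\dot x_i=h_i(x):=\sum_ja_{ij}f_j(x_j)-\alpha_ix_i,\qquad i\in\mathbf N. \tag{1}$$

For unsigned networks this is $\dot x_i=\sum_ja_{ij}[f_j(x_j)-x_i]$. It is the model of [1] with constraints that depend only on the sender, as in interval consensus and in Examples 2 and 3 of [1].

**Assumption 2.** There are finite $m_i,M_i\ge0$ such that

$$-m_i\le\frac{f_i(u)-f_i(u')}{u-u'}\le M_i\qquad\text{for all }u\ne u'. \tag{2}$$

Solutions are then unique and global. "Bounded" means bounded for $t\ge0$. All solutions are bounded if, for example, $|f_i(u)|\le\max\{|u|,c\}$ for some $c$, since large cubes are then positively invariant.

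The problem is to decide from the numbers $\alpha_i,m_i,M_i$ whether bounded solutions must approach the equilibria.

### C. Notations and Some Definitions

Let $\mathcal E=\{x:h(x)=0\}$. A solution *approaches the equilibria* if its distance to $\mathcal E$ tends to zero.

**Definition 1.** A *type* is a triple $(\alpha,m,M)$ with $\alpha>0$ and $m,M\ge0$. An agent has this type if its degree is $\alpha$ and its difference quotients lie in $[-m,M]$.

**Definition 2.** Put $\Theta(0)=+\infty$ and

$$\Theta(r)=\begin{cases}1+1/r,&0<r\le\sqrt2-1,\\ (3+2\sqrt2)(1-r),&\sqrt2-1\le r\le1,\\ 0,&r\ge1.\end{cases} \tag{3}$$

A collection of types satisfies the *threshold condition* if, for all $i,j$, including $i=j$,

$$\alpha_i(M_i-1)\le\alpha_j\Theta(m_j)\quad\text{and}\quad\alpha_i(m_i-1)\le\alpha_j\Theta(M_j). \tag{4}$$

The function $\Theta$ is continuous on $(0,\infty)$ and is a decreasing bijection from $(0,1)$ onto $(0,\infty)$.

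## III. Main Results

### A. Convergence Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 and condition (4) hold. Then every bounded solution of (1) approaches the equilibria, and $\dot x(t)\to0$.*

**Remark 1.** Condition (4) holds for all degrees if every $m_i=0$, which is the setting of [3], [4]. It also holds if all $m_i,M_i\le1$, which contains the slope range of [1]. In general, $\alpha_i(M_i-1)$ is the fastest rate at which a group of agents of type $i$ can amplify a deviation. Theorem 3 shows that $\alpha_j\Theta(m_j)$ is the rate above which inverting agents of type $j$ can turn this growth into oscillation.

If the equilibria are isolated, Theorem 1 gives convergence to one of them. The next theorem allows continua of equilibria. Call a function *piecewise analytic* if it has a locally finite set of breakpoints and each piece extends analytically to a neighborhood of its closed interval. Piecewise linear functions are included.

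**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the inequalities (4) are strict, and every $f_i$ is piecewise analytic. Then every bounded solution of (1) converges to a single equilibrium.*

### B. Necessity of the Threshold

**Theorem 3.** *For a finite nonempty set $\mathcal T$ of types, the following are equivalent.*

1. *$\mathcal T$ satisfies (4).*
2. *In every MAS (1) that satisfies Assumption 1 and whose agents have types in $\mathcal T$, every bounded solution approaches the equilibria.*
3. *The same holds for all connected, unsigned, undirected networks with types in $\mathcal T$.*
4. *No connected, unsigned, undirected network with types in $\mathcal T$ and linear constraints has a nonconstant periodic solution.*

*If (4) fails, some connected undirected network with types in $\mathcal T$, possibly signed, has an orbitally asymptotically stable limit cycle. This network can be taken unsigned if the first inequality in (4) fails for a pair with $m_j\le\sqrt2-1$.*

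Necessity concerns the whole class of networks. The counterexamples use specially chosen graphs and give different constraints to different agents.

**Corollary 1.** *Fix $m,M\ge0$ and $\kappa\ge1$. Consider all connected, unsigned, undirected networks (1) with slopes in $[-m,M]$ and $\max_i\alpha_i\le\kappa\min_i\alpha_i$. All their bounded solutions approach the equilibria if and only if*

$$\kappa(M-1)\le\Theta(m)\quad\text{and}\quad\kappa(m-1)\le\Theta(M).$$

*With no bound on the degree ratio, the condition is that $m=0$, or $M=0$, or $\max\{m,M\}\le1$.*

Beyond the threshold, far more than periodic motion is possible.

**Theorem 4.** *Suppose $\mathcal T$ violates (4). Let $X$ be a smooth, nowhere vanishing vector field on a compact manifold $\mathcal M$ without boundary, and let $\eta>0$. Then there exist*

- *a connected, unsigned, undirected network with types in $\mathcal T$ and smooth bounded constraints,*
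- *a vector field $X'$ on $\mathcal M$ with $\|X'-X\|_{C^1}<\eta$, and*
- *a $C^2$ embedding of $\mathcal M$ in the state space*

*such that the embedding carries $X'$ to a positive constant multiple of $h$. The image is invariant, but need not be attracting.*

Taking for $X$ the suspension of a hyperbolic toral automorphism gives a network with a compact invariant set of positive topological entropy.

**Remark 2.** Theorem 1 needs both the symmetry in Assumption 1 and sender dependence. Let $n\ge5$ and $k=1/\cos(2\pi/n)$, which tends to $1$ as $n\to\infty$. A directed ring with $f_i(u)=ku$ has a periodic solution. So does an undirected ring with gain $k+\delta$ on clockwise links and $k-\delta$ on the others, for any $\delta>0$.

**Remark 3.** Scalar states are also essential. Take two agents in $\mathbb R^2$ with $\dot x_1=K_2x_2-x_1$ and $\dot x_2=K_1x_1-x_2$, where $K_1,K_2$ are symmetric with eigenvalues $M$ and $-m$. Suppose $mM=1+\omega^2>1$. Rotating one eigenbasis moves $\operatorname{tr}K_1K_2$ through $[-2mM,M^2+m^2]$. At trace $4-2mM$, the product has eigenvalues $(1\pm\mathrm i\omega)^2$, and the system oscillates.

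In contrast, Theorem 1 covers $m=1/4$, $M=6$ for equal degrees. Hence it cannot be derived from inequalities that hold equally for gradient maps of vector states, such as those behind the circle, Popov and Zames–Falb criteria.

### C. Common Constraint: Consensus

For a common constraint $f$, the consensus zone of [1] is $\Phi=\{u:f(u)=u\}$. For nondecreasing $f$, a spectral condition that puts every equilibrium in consensus is given in [6]. Theorem 1 yields a global version for non-monotone $f$.

**Corollary 2.** *Suppose the network is unsigned, all agents use one constraint $f$ with slopes in $[-m,M]$, and Assumption 1 and (4) hold. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $P=[a_{ij}/\alpha_i]$. If $M\lambda_2<1$ and $m\lambda_n>-1$, then every bounded solution satisfies $x_i(t)-x_j(t)\to0$ and $\operatorname{dist}(x_i(t),\Phi)\to0$ for all $i,j$.*

## IV. Numerical Examples

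The values below are computed from closed formulas. For equal degrees, the largest admissible $M$ is as follows.

| $m$ | $0$ | $0.1$ | $0.25$ | $0.5$ | $0.75$ | $1$ |
|---|---|---|---|---|---|---|
| $1+\Theta(m)$ | $\infty$ | $12$ | $6$ | $3.914\ldots$ | $2.457\ldots$ | $1$ |

**Example 1.** Let the degrees be equal, let $\gamma>0$, and put

$$f_i(u)=d_i+\gamma\frac{u-c_i}{1+(u-c_i)^2}$$

with arbitrary $c_i,d_i$. This constraint has gain $\gamma$ near $c_i$ and gradually discards distant values. It is bounded and analytic, with slopes in $[-\gamma/8,\gamma]$. By Theorem 2, every solution on every connected undirected graph with equal degrees converges to an equilibrium when

$$\gamma<\frac{8(4+2\sqrt2)}{11+2\sqrt2}\approx3.95.$$

The slope conditions of [1] require $\gamma\le1$, and the monotonicity needed in [3], [4] fails for every $\gamma>0$.

**Example 2.** For $m=1/4$ the threshold is $M=6$. Take seven agents with $f(u)=7u$ and five with $f(u)=-u/4$. Join each pair in the first group with weight $1/21$, and each pair from different groups with weight $1/7$. All degrees equal $1$. There is a periodic solution on which the first group has state $5\cos(t/2)$ and the second has state $28\cos(t/2)+14\sin(t/2)$.

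## V. Conclusion

For scalar agents on undirected graphs with sender-dependent, slope-bounded constraints, condition (4) exactly describes the degrees and slope bounds that force bounded solutions to approach the equilibria. Outside this region, suitable networks are periodic or chaotic. The exact threshold for one fixed graph, or for networks whose agents all use the same function, may be larger and is not determined here. Discontinuous constraints are not treated.

## Appendix A. Proof of Theorem 1

### A. Technical lemmas

In this subsection, Assumptions 1 and 2 hold and there is $s>0$ such that, with $\theta_i=s/\alpha_i$,

$$M_i=1+\theta_i,\qquad0<m_i<1,\qquad\Theta(m_i)=\theta_i. \tag{5}$$

Put $\rho_i=\max\{1/m_i,1+\sqrt2\}$ and $L_i=M_i+m_i$. Checking the two relevant branches of (3) gives

$$\theta_i=1+2\rho_i-\rho_i^2m_i,\qquad\rho_im_i\ge1,\qquad1+1/\rho_i\le\sqrt2. \tag{6}$$

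We compare two states $x,\tilde x\in\mathbb R^n$. In formulas about one agent, the index $i$ is omitted. Define

$$v=x-\tilde x,\qquad w=f(x)-f(\tilde x),\qquad p=\frac{M(w+mv)}L,\qquad q=\frac{\rho m(Mv-w)}L.$$

By (2), each of $p,q$ is zero or has the sign of $v$. Moreover,

$$v=\frac pM+\frac q{\rho m},\qquad w=p-\frac q\rho. \tag{7}$$

Put

$$N=p+q,\qquad R=N-w=(1+1/\rho)q.$$

By (6) and (7),

$$|N|\ge|v|,\qquad R=rN\ \text{ for some }r\in[0,\sqrt2]. \tag{8}$$

Also $N=g(x)-g(\tilde x)$, where

$$g(u)=\mu u+\nu f(u),\qquad\mu=\frac{Mm(1+\rho)}L,\qquad\nu=\frac{M-\rho m}L.$$

Thus $g$ is an increasing bi-Lipschitz bijection of $\mathbb R$. Finally, put

$$Q=(Mv-w)(w+mv),\qquad T=\frac{f(x)+f(\tilde x)}2\,v-\int_{\tilde x}^xf(u)\,du.$$

**Lemma 1.** *For each agent,*

$$2L|T|\le Q, \tag{9}$$

$$N^2-(N+R)v=\theta vw-\nu^2Q, \tag{10}$$

$$1+\theta(2\nu-1)=L\nu^2. \tag{11}$$

Inequality (9) is a scalar form of the interpolation inequality for functions of bounded curvature; see [13].

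*Proof.* Between $\tilde x$ and $x$, the graph of $f$ lies in the parallelogram whose sides have slopes $M$ and $-m$ and whose diagonal is the chord. This parallelogram has area $Q/L$. Since $T$ is the signed area between the chord and the graph, (9) follows.

Both sides of (10) are quadratic forms in $(v,w)$ in which $w^2$ has coefficient $\nu^2$. At $(1,M)$ we have $N=M$, and both sides equal $\theta M$. At $(1,-m)$ we have $N=\rho m$, and both equal $-\theta m$ by (6). Hence the forms coincide.

Differentiating (10) in $w$ at $(1,M)$ gives $2\nu\theta+1=\theta+L\nu^2$, which is (11). ∎

**Lemma 2.** *Define*

$$S(x,\tilde x)=\sum_i\pi_i\alpha_iN_i^2-\sum_{i,j}\pi_ia_{ij}(N_i+R_i)w_j.$$

*Then $S=\frac12\sum_{i,j}\pi_i|a_{ij}|e_{ij}$, where*

$$e_{ij}=N_i^2+N_j^2-2\operatorname{sign}(a_{ij})(1-r_ir_j)N_iN_j\ \ge\ (|N_i|-|N_j|)^2. \tag{12}$$

*Proof.* The part of $(N_i+R_i)(N_j-R_j)$ that is symmetric in $i,j$ is $N_iN_j-R_iR_j$. Assumption 1 therefore gives the formula for $S$. By (8), $|1-r_ir_j|\le1$, which gives the inequality. ∎

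This is the step that uses scalar states.

Next, let $E$ be the energy of [3], [4]:

$$E(x)=\sum_i\pi_i\alpha_i\Big(x_if_i(x_i)-\int_0^{x_i}f_i\Big)-\frac12\sum_{i,j}\pi_ia_{ij}f_i(x_i)f_j(x_j).$$

It need not be monotone along solutions. Write $\Delta E=E(x)-E(\tilde x)$, $h_i=h_i(x)$ and $\tilde h_i=h_i(\tilde x)$. For each agent define

$$U_i=2\int_{\tilde x}^x\big(g(u)-g(\tilde x)\big)\,du=Nv-2\nu T,$$

$$W_i=2\int_{\tilde x}^x\big((g-f)(x)-(g-f)(u)\big)\,du=Rv+2(\nu-1)T.$$

Let $U=\sum_i\pi_iU_i$ and $W=\sum_i\pi_iW_i$. Both vanish when $x=\tilde x$. The function $U$ is $C^1$ in $x$, and $W$ is $C^1$ in $\tilde x$. Their derivatives along (1) in these respective arguments are

$$\partial U=2\sum_i\pi_iN_ih_i,\qquad\tilde\partial W=-2\sum_i\pi_iR_i\tilde h_i.$$

**Lemma 3.** *For all $x,\tilde x$,*

$$2\Delta E+(\partial U-sU)+(\tilde\partial W+sW)\le-S. \tag{13}$$

*Proof.* The increment of $uf(u)$ from $\tilde x$ to $x$ is $\frac12(x+\tilde x)w+\frac12(f(x)+f(\tilde x))v$. By Assumption 1 and (1), the increment of $\frac12\sum\pi_ia_{ij}f_if_j$ is

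$$\frac12\sum_i\pi_iw_i\big(h_i+\tilde h_i+\alpha_i(x_i+\tilde x_i)\big).$$

Therefore

$$2\Delta E=\sum_i\pi_i\big[2\alpha_iT_i-(N_i-R_i)(h_i+\tilde h_i)\big]. \tag{14}$$

Since $\sum_ja_{ij}w_j=h_i-\tilde h_i+\alpha_iv_i$, identity (10) gives

$$S=\sum_i\pi_i\big[sv_iw_i-\alpha_i\nu_i^2Q_i-(N_i+R_i)(h_i-\tilde h_i)\big].$$

Add these two formulas. The terms containing $h$ or $\tilde h$ sum to $-\partial U-\tilde\partial W$. In the remaining terms, substitute $v_iw_i=U_i-W_i+2(2\nu_i-1)T_i$ and use (11). The result is

$$S+2\Delta E+\partial U+\tilde\partial W=s(U-W)-\sum_i\pi_i\alpha_i\nu_i^2(Q_i-2L_iT_i).$$

The last sum is nonnegative by (9). ∎

Fix a bounded solution $x(t)$. For a function $Z$ of two states, write

$$[Z](t)=\int_0^te^{-s(t-\tau)}Z\big(x(t),x(\tau)\big)\,d\tau.$$

Let $\bar E$ solve $\dot{\bar E}=s\big(E(x(t))-\bar E\big)$ with $\bar E(0)=E(x(0))$. The Lyapunov functional is

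$$V=[U]+2s^{-2}\bar E.$$

**Lemma 4.** *The function $V$ is bounded, and $\dot V\le-[S]+Ce^{-st}$ for some constant $C$.*

*Proof.* Boundedness follows from that of $x$. Since $U$ and $W$ vanish on the diagonal,

$$\frac d{dt}[U]=[\partial U-sU],\qquad[\tilde\partial W+sW]=-e^{-st}W\big(x(t),x(0)\big).$$

Solving the equation for $\bar E$ gives

$$E(x(t))-\bar E(t)=s[\Delta E]+e^{-st}\big(E(x(t))-E(x(0))\big). \tag{15}$$

Hence $2s^{-2}\dot{\bar E}=2[\Delta E]+O(e^{-st})$. Now apply $[\,\cdot\,]$ to (13). ∎

The last lemma is what allows equality in (4).

**Lemma 5.** *Let $z$ be a solution that is bounded on all of $\mathbb R$. If $S(z(t),z(\tau))=0$ for all $\tau\le t$, then $z$ is constant.*

*Proof.* Suppose $z$ is not constant. By (12) and connectedness, $|g_i(z_i(t))-g_i(z_i(\tau))|$ is independent of $i$ for all $t,\tau$. Hence

$$g_i(z_i(t))=\epsilon_ig_1(z_1(t))+c_i$$

with constants $c_i$ and signs $\epsilon_i$.

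Replace $z_i$ by $\epsilon_iz_i$, $f_i(u)$ by $\epsilon_if_i(\epsilon_iu)$, and $a_{ij}$ by $\epsilon_i\epsilon_ja_{ij}$. This preserves (1), the assumptions and all $e_{ij}$. So we may assume that every $\epsilon_i=1$.

Each $z_i$ is now an increasing Lipschitz function of $z_1$. Thus $z_1$ solves a scalar autonomous Lipschitz equation and is strictly monotone. After changing all signs if necessary, it is increasing. The limits $z^\pm=z(\pm\infty)$ are equilibria.

Evaluate all quantities at the pair $(z^+,z^-)$. All $N_i$ equal one number $N>0$, we have $e_{ij}=0$ on every edge, and

$$\alpha_iv_i=\sum_ja_{ij}w_j. \tag{16}$$

By (12), a positive edge has $r_ir_j=0$, so $q_iq_j=0$. A negative edge has $r_i=r_j=\sqrt2$, so $p_i=p_j=0$.

Suppose an agent has $p_i>0$ and $q_i>0$. Then all its edges are positive, and each neighbor has $q_j=0$ and hence $w_j=N$. Equation (16) gives $v_i=N$. But (7), with $M_i>1$ and $\rho_im_i\ge1$, gives $v_i<N$. Therefore $p_iq_i=0$ for every agent.

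The difference quotient of $f_i$ over $[z_i^-,z_i^+]$ is thus an endpoint of $[-m_i,M_i]$. So $f_i$ and $g_i$ are affine on this interval. Consequently $\dot z_1$ is an affine function of $z_1$ on $[z_1^-,z_1^+]$. It vanishes at both ends and hence identically, a contradiction. ∎

### B. Proof of Theorem 1

Let $x$ be a bounded solution, and let $x(t_k)\to z_0$ with $t_k\to\infty$. The translates $x(t_k+\cdot)$ converge locally uniformly to the solution $z$ through $z_0$, which is bounded on $\mathbb R$. It suffices to show that $z$ is constant.

**Case 1: some $M_i>1$.** Put $s=\max_i\alpha_i(M_i-1)>0$. By the choice of $s$ and by (4), every agent has $M_j\le1+s/\alpha_j$ and $\Theta(m_j)\ge s/\alpha_j$. We can therefore enlarge the slope intervals so that (5) holds. Lemmas 2 and 4 give

$$\int_0^\infty\!\!\int_0^te^{-s(t-\tau)}S\big(x(t),x(\tau)\big)\,d\tau\,dt<\infty,$$

with a nonnegative integrand. For each $b>0$, the integral over $t_k-b\le\tau\le t\le t_k+b$ then tends to zero. By continuity, $S(z(t),z(\tau))=0$ for all $\tau\le t$, and Lemma 5 applies.

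**Case 2: some $m_i>1$.** Replace all $a_{ij}$ by $-a_{ij}$ and all $f_j$ by $-f_j$. This leaves (1) unchanged and exchanges $m_j$ with $M_j$, so Case 1 applies.

**Case 3: all $m_i,M_i\le1$.** This is the familiar nonexpansive case. Let $v(t)$ be the difference of two solutions and $w(t)$ the difference of their transmitted values. By Cauchy–Schwarz and Assumption 1,

$$\sum_i\frac{\pi_i}{\alpha_i}(\dot v_i+\alpha_iv_i)^2\le\sum_j\pi_j\alpha_jw_j^2\le\sum_j\pi_j\alpha_jv_j^2.$$

Hence

$$\frac d{dt}\sum_i\pi_iv_i^2\le-\sum_i\frac{\pi_i}{\alpha_i}\dot v_i^2. \tag{17}$$

Take $v(t)=x(t+b)-x(t)$. Then $\dot v\in L^2(0,\infty)$, so $\dot z(t+b)=\dot z(t)$ for all $t$ and all $b>0$. Since $z$ is bounded, it is constant. Applying (17) to $v=x-z_0$ shows moreover that $x(t)\to z_0$ in this case. ∎

## Appendix B. Proof of Theorem 2

Case 3 above already gives a single limit, and Case 2 reduces to Case 1. In Case 1, strictness allows us to choose

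$$\max_i\alpha_i(M_i-1)<s<\min_j\alpha_j\Theta(m_j).$$

The enlarged intervals in (5) then contain the original ones in their interiors. So, whenever $v_i\ne0$, the number $r_i$ lies in a fixed compact subset of $(0,\sqrt2)$. By (8) and (12), $S\ge c|v|^2$. Here and below, $c$ and $C$ denote positive constants that may change.

Define $G(t)>0$ by $G^2=[\,|v|^2\,]+e^{-st}$. Theorem 1 and dominated convergence give $G\to0$. By Lemma 4, for large $K$ the function $\hat V=V+Ke^{-st}$ satisfies

$$\dot{\hat V}\le-cG^2. \tag{18}$$

Thus $\hat V$ decreases strictly to a limit $V_\infty$.

Since $h$ is Lipschitz, Gronwall's inequality gives $b>0$ such that $|\dot x(\tau)-\dot x(t)|\le\frac12|\dot x(t)|$ for $t-b\le\tau\le t$. For these $\tau$ we have $|x(t)-x(\tau)|\ge\frac12(t-\tau)|\dot x(t)|$. Therefore

$$|\dot x(t)|\le CG(t),\qquad t\ge b. \tag{19}$$

We also have $|U|\le C|v|^2$, and (14) gives $|\Delta E|\le C(|v|^2+|h(x)|^2)$. Together with (15) and (19), these bounds yield

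$$\big|\hat V(t)-2s^{-2}E(x(t))\big|\le CG(t)^2,\qquad t\ge b. \tag{20}$$

In particular, $E$ equals $E_\infty=s^2V_\infty/2$ on the compact $\omega$-limit set of the solution.

The function $E$ is continuous and subanalytic. For such a function, the nonsmooth Łojasiewicz inequality [14, Theorem 3.1] gives the following. Near each point $a$ there are $\vartheta<1$ and $C$ such that

$$|E(x)-E(a)|^\vartheta\le C|\nabla E(x)|$$

at all points where $E$ is differentiable. (At a noncritical point $a$ this is immediate.)

On the dense open set where no coordinate is a breakpoint, $\partial E/\partial x_i=-\pi_if_i'(x_i)h_i(x)$. By continuity, $|E(x)-E(a)|^\vartheta\le C|h(x)|$ throughout a neighborhood of $a$. Cover the $\omega$-limit set by finitely many such neighborhoods. We obtain one $\vartheta\in[\frac12,1)$ such that

$$|E(x(t))-E_\infty|^\vartheta\le C|\dot x(t)|\qquad\text{for large }t.$$

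By (19) and (20), $(\hat V-V_\infty)^\vartheta\le CG$ for large $t$. Now (18) and (19) give

$$-\frac d{dt}(\hat V-V_\infty)^{1-\vartheta}\ge c\,|\dot x|.$$

The trajectory has finite length, so it converges. Its limit is an equilibrium. ∎

## Appendix C. Proofs of Theorem 3 and the Corollaries

### A. Technical lemmas

A *cluster system* is a system

$$\dot x_k=\sum_lb_{kl}f_l(x_l)-\alpha_kx_k \tag{21}$$

with $n_kb_{kl}=n_lb_{lk}$ for some integers $n_k\ge2$. Negative and diagonal entries are allowed. The system is *strict* if $\sum_l|b_{kl}|<\alpha_k$ for all $k$.

**Lemma 6.** *A strict cluster system is the restriction of a connected, unsigned, undirected network to an invariant linear subspace. Each agent of this network has, for some $k$, degree $\alpha_k$ and constraint $f_k(u)$ or $-f_k(-u)$.*

*Proof.* We use the standard double cover of a signed graph, with extra weight to fix the degrees. For small $\delta>0$, put $\beta_{kl}=|b_{kl}|+\delta n_l$ when $l\ne k$, and define $\beta_{kk}$ by $\sum_l\beta_{kl}=\alpha_k$. Then $\beta_{kl}>|b_{kl}|$ and $n_k\beta_{kl}=n_l\beta_{lk}$ for all $k,l$.

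For each $k$ and $\epsilon=\pm1$, take a group $(k,\epsilon)$ of $n_k$ agents with constraint $\epsilon f_k(\epsilon u)$. An agent of this group gives total weight $(\beta_{kl}+\epsilon\epsilon'b_{kl})/2$ to the group $(l,\epsilon')$, divided equally among the members other than itself. The resulting weights are positive and symmetric, and the agent has degree $\alpha_k$.

If every agent in each group $(k,\epsilon)$ has state $\epsilon x_k$, its velocity is $\epsilon$ times the right side of (21). ∎

Suppose now that (4) fails. Replacing $(b,f)$ by $(-b,-f)$ does not change (21) and exchanges the two slope bounds. So it suffices to construct cluster systems when two types, possibly equal, satisfy

$$\alpha_1(M_1-1)>\alpha_2\Theta(m_2).$$

Then $M_1>1$ and $m_2>0$. By continuity, we can fix $0<m<\min\{m_2,1\}$ with $\alpha_1(M_1-1)>\alpha_2\Theta(m)$. Put

$$\rho=\max\{1/m,1+\sqrt2\},\qquad u_2=\frac{1/m-1}{\rho-1}\in(0,1].$$

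For $M\in(1,M_1)$ and $u_1\in(0,1)$, consider (21) with $f_1(u)=Mu$, $f_2(u)=-mu$ and

$$b=\begin{pmatrix}\alpha_1(1-u_1)&\alpha_1u_1\\ \alpha_2u_2&-\alpha_2(1-u_2)\end{pmatrix}. \tag{22}$$

This is the linear system $\dot x=Jx$ with

$$J=\begin{pmatrix}\alpha_1\big(M(1-u_1)-1\big)&-\alpha_1u_1m\\ \alpha_2u_2M&-\alpha_2\big(1-m(1-u_2)\big)\end{pmatrix}.$$

It is a cluster system whenever $b_{12}/b_{21}$ is rational. It can be made strict without changing $J$: divide $b$ by a number slightly above $1$, and multiply both slopes by that number. The slopes remain in the interiors of the allowed intervals.

**Lemma 7.** *Let $u_1=(1-1/M)/(1+1/\rho)$ and $v=(1/M,\,1/(\rho m))^T$. Then $Jv=0$ and*

$$\operatorname{tr}J=\frac{\alpha_1(M-1)-\alpha_2\Theta(m)}{\rho+1}. \tag{23}$$

*If $n_1,n_2>0$ satisfy $n_1b_{12}=n_2b_{21}$, and $w_k=f_k(v_k)$, then $\sum_kn_kv_kw_k$ has the sign of $-\operatorname{tr}J$.*

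*Proof.* Here $w=(1,-1/\rho)$. The equations $Jv=0$ read

$$\frac1M=1-u_1-\frac{u_1}\rho,\qquad\frac1{\rho m}=u_2+\frac{1-u_2}\rho,$$

and they hold by the choice of $u_1,u_2$. They imply

$$J_{11}=\frac{\alpha_1u_1M}\rho=\frac{\alpha_1(M-1)}{\rho+1},\qquad -J_{22}=\alpha_2u_2\rho m=\frac{\alpha_2\rho(1-m)}{\rho-1}.$$

For both $\rho=1/m$ and $\rho=1+\sqrt2$, the last expression equals $\alpha_2\Theta(m)/(\rho+1)$. This proves (23). Finally,

$$\sum_kn_kv_kw_k=\frac{n_1}M-\frac{n_2}{\rho^2m}=\frac{n_1b_{12}}\rho\Big(\frac1{J_{11}}-\frac1{|J_{22}|}\Big).\qquad∎$$

### B. Proof of Theorem 3

Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. Suppose statement 1 fails.

**Step 1: a linear oscillator.** Choose $M$ close to $M_1$, so that (23) is positive. Start at the value of $u_1$ in Lemma 7, where $\det J=0$, and increase $u_1$. The determinant increases strictly. The trace decreases and is negative at $u_1=1$. Hence some $u_1<1$ gives

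$$\operatorname{tr}J=0,\qquad\det J>0.$$

Move $(M,u_1)$ slightly along the curve $M(1-u_1)=\text{const}$ so that $b_{12}/b_{21}$ becomes rational. Both properties persist, and the system has nonconstant periodic solutions. Make it strict and apply Lemma 6. Then statement 4 fails, which proves the equivalence.

**Step 2: a stable cycle.** Keep the matrix (22) from Step 1, before it was made strict. Replace $f_1$ on $[-3,3]$ by $Mu+\delta(u-u^3/3)$. For small $\delta>0$ its slopes are admissible, and we extend it with admissible slopes. Eliminating $x_2$ gives

$$\ddot x_1-\delta b_{11}(1-x_1^2)\dot x_1+(\det J)x_1+\delta c\,(x_1-x_1^3/3)=0$$

for a constant $c$, with $b_{11}>0$. This is a van der Pol–Duffing equation. Its averaged amplitude equation is $\dot a=\frac12\delta b_{11}a(1-a^2/4)$, which has a simple stable zero at $a=2$. Hence there is a hyperbolic attracting cycle for small $\delta$.

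Replace cluster $k$ by $n_k$ agents. Use weight $b_{kl}/n_l$ between different clusters and $b_{kk}/(n_k-1)$ within cluster $k$. The network is connected and undirected, with degrees $\alpha_k$.

Along the cycle, the variational equation splits into that of the cluster system and equations for vectors $d$ with zero sum in one cluster. The latter are

$$\dot d=-\Big(\alpha_k+\frac{b_{kk}f_k'(x_k(t))}{n_k-1}\Big)d.$$

Their solutions decay exponentially once $n_1,n_2$ are multiplied by a large integer. The cycle is then orbitally asymptotically stable in the full network.

If $m_2\le\sqrt2-1$, then $\rho=1/m$ and $u_2=1$. In that case (22) is nonnegative, and the network is unsigned. ∎

### C. Proof of Corollary 1

The two inequalities imply (4) for every network in the class, so Theorem 1 gives sufficiency. For necessity, apply Theorem 3 to the types $(\kappa,m,M)$ and $(1,m,M)$. Requiring the inequalities for all $\kappa$ gives the last statement. ∎

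### D. Proof of Corollary 2

At an equilibrium, $x=Py$ with $y_i=f(x_i)$. The matrix $P$ is self-adjoint for the probability weights proportional to $\pi_i\alpha_i$. Both $Mu-f(u)$ and $f(u)+mu$ are nondecreasing in $u$. So the covariance of $Mx-y$ and $y+mx$ under these weights is nonnegative. In an orthonormal eigenbasis of $P$, this says

$$\sum_{k\ge2}(M\lambda_k-1)(1+m\lambda_k)\,\hat y_k^2\ge0.$$

Every coefficient is negative, so $y$ is constant and $x=Py=y$. Thus every equilibrium is a consensus state with value in $\Phi$. Theorem 1 completes the proof. ∎

## Appendix D. Proof of Theorem 4

The proof follows the general method of realizing vector fields on invariant manifolds [15]. The intermediate systems are gradient systems for indefinite metrics, as in the circuit theory of Brayton and Moser [16]. Nash's theorem was used for a related realization problem in [17].

Call a vector field $Y$ *good* if it has a compact, 2-normally hyperbolic, invariant $C^2$ manifold with the following property. Some $C^2$ diffeomorphism from $\mathcal M$ onto it carries a field $X'$ with $\|X'-X\|_{C^1}<\eta$ to a positive constant multiple of $Y$. We use two standard results.

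**(F1)** A compact 2-normally hyperbolic invariant manifold persists under $C^2$-small perturbations, as a $C^2$-close manifold of the same kind [18, Theorem 4.1]. Hence a field that is sufficiently $C^2$-close to a good field near that manifold is good.

**(F2)** Let $Y_\delta=Y_0+\delta Y_1+O(\delta^2)$ be a smooth family. Let $\Sigma$ be a manifold of zeros of $Y_0$ on which $DY_0$ has exactly $\dim\Sigma$ eigenvalues on the imaginary axis, counted with multiplicity. Let $\Pi$ project onto $T\Sigma$ along the range of $DY_0$. For small $\delta>0$, each compact part of $\Sigma$ persists as a locally invariant manifold of any prescribed finite smoothness. The field on it is $\delta(\Pi Y_1+O(\delta))$ in $C^2$ [19, Theorem 9.1].

In (F2), the rates along the manifold are $O(\delta)$, while the transverse rates stay away from zero. Together with (F1), this shows that $Y_\delta$ is good for small $\delta>0$ whenever the *reduced field* $\Pi Y_1$ is good.

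**Step 1: a good gradient field.** Choose a Riemannian metric $g_0$ on $\mathcal M$ with $g_0(X,X)=1$, and let $\xi=g_0(X,\cdot)$. On $\mathcal M\times(-1,1)$, with last coordinate $\tau$, put

$$Y=X-K\tau\,\partial_\tau,\qquad g=g_0+(K\tau-1)\,\xi\otimes\xi+\xi\otimes d\tau+d\tau\otimes\xi.$$

For large $K$, the invariant manifold $\{\tau=0\}$ makes $Y$ good.

The form $g$ is positive definite on $\ker\xi\subset T\mathcal M$. This subspace is $g$-orthogonal to $\operatorname{span}(X,\partial_\tau)$, on which the matrix of $g$ has determinant $-1$. So $g$ is nondegenerate. Direct substitution gives $g(Y,\cdot)=d\tau$, so $Y$ is the $g$-gradient of $\tau$.

**Step 2: a flat metric.** Write $g$ as a difference of two Riemannian metrics. By Nash's theorem [20], each is induced by a smooth embedding in a Euclidean space. The pair of embeddings identifies our manifold with a submanifold $\Sigma\subset\mathbb R^d$ on which $g$ is induced by

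$$\langle z,z'\rangle=z^T\varepsilon z',\qquad\varepsilon=\operatorname{diag}(\pm1).$$

Since $g$ is nondegenerate, each point near a compact part of $\Sigma$ can be written uniquely as $z=\sigma(z)+\zeta(z)$. Here $\sigma(z)\in\Sigma$, and $\zeta(z)$ is small and $\langle\cdot,\cdot\rangle$-orthogonal to $\Sigma$ at $\sigma(z)$. Put

$$H=-\tfrac12\langle\zeta,\zeta\rangle+\delta\,\tau\circ\sigma.$$

The differential of the first term is $-\langle\zeta,dz\rangle$. So at $\delta=0$ the system $\varepsilon\dot z=\nabla H(z)$ is $\dot z=-\zeta(z)$, and its reduced field on $\Sigma$ is $Y$. By (F2), this system is good for small $\delta>0$.

By (F1), we may replace $H$ by a polynomial. Powers of linear forms span the polynomials, so we can write

$$H(z)=\sum_j\phi_j\big((Bz)_j\big)$$

for a matrix $B$ and univariate polynomials $\phi_j$.

**Step 3: scalar nonlinearities.** For $\kappa>0$ and a new small parameter $\delta$, consider

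$$\varepsilon\dot z=B^T(y-Bz),\qquad\kappa\dot y_j=(Bz)_j-y_j+\delta\phi_j'(y_j).$$

At $\delta=0$, the subspace $y=Bz$ consists of equilibria. The variable $y-Bz$ evolves with matrix $-(\kappa^{-1}I+B\varepsilon B^T)$, which is Hurwitz for small $\kappa$. The quantity $\varepsilon z+\kappa B^Ty$ is conserved at $\delta=0$. Hence the reduced system is

$$(\varepsilon+\kappa B^TB)\dot z=\nabla H(z).$$

Choose first $\kappa$ and then $\delta$ small. By (F1) and (F2), the full system is good. After rescaling $y$ by $\sqrt\kappa$ and renaming the variables, it has the form

$$\varepsilon_k\dot z_k=\psi_k(z_k)+\sum_{l\ne k}c_{kl}z_l,\qquad\varepsilon_k=\pm1,\quad c_{kl}=c_{lk}. \tag{24}$$

**Step 4: a network.** The failure of (4) enters here. The trace (23) is negative for $M$ near $1$ and positive for $M$ near $M_1$. In both ranges, $M$ can be chosen so that $b_{12}/b_{21}$ is rational. Lemma 7 therefore supplies linear two-cluster blocks with a simple zero eigenvalue, a nonzero real eigenvalue, and either sign of $\sum_an_av_aw_a$.

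Make these blocks strict. For each variable $z_k$ in (24), take one block and mark its data by a superscript $k$. Choose its sign and rescale its null vector so that

$$\sum_an_a^kv_a^kw_a^k=\varepsilon_k.$$

In each block, $n_ab_{ac}=n_cb_{ca}$ and $\sum_ab_{ca}w_a=\alpha_cv_c$. Hence

$$\sum_an_aw_ab_{ac}=n_c\alpha_cv_c, \tag{25}$$

so $(n_1w_1,n_2w_2)$ is a left null vector of $J$.

Perturb the first constraint of block $k$ by $\delta\chi_k$, where

$$n_1^k\alpha_1v_1^k\,\chi_k(v_1^kz)=\psi_k(z).$$

Give the first cluster of block $k$ the weight $\delta c_{kl}/(n_1^kw_1^kw_1^l)$ on the first cluster of block $l$. For small $\delta$, the result is a strict cluster system.

At $\delta=0$, its equilibria form the subspace $x^k=v^kz_k$, and all transverse eigenvalues are real and nonzero. Multiplying by the left null vectors and using (25) shows that the reduced system is exactly (24). By (F2), the cluster system is good for small $\delta>0$.

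On compact intervals containing the coordinate ranges of the invariant manifold, the slopes are within $O(\delta)$ of values in $(0,M_1)$ or $(-m_2,0)$. Extend the constraints beyond these intervals to smooth bounded functions, with slopes in $[0,M_1]$ or $[-m_2,0]$ respectively. Lemma 6 now gives the required unsigned undirected network. ∎
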